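# FairBatch without Retraining: Sharp Rates for Any Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

FairBatch makes a model fairer by shifting sampling probability toward the group with the larger loss. Its convergence theorem covers one pair of groups and assumes that the model is retrained to optimality after every shift. The algorithm used in practice handles several disparities and never retrains. We remove both restrictions. With a fixed schedule of step sizes, the last iterate of the FairBatch rule has disparity $O(L/(\rho T+\sqrt T))$ after $T$ retrainings, for any number of labels and groups. Here $L$ measures how strongly the losses respond to the weights, and perfectly fair weights with all entries at least $\rho\ge0$ are assumed to exist. We prove that no retraining algorithm has a better dimension-free rate, for any $\rho\in[0,1/4]$. Our main theorem shows that, for smooth strongly convex training with condition number $\kappa$, each retraining can be replaced by **one gradient step**. The guarantee keeps the same order, and the only overhead is an additive $O(\kappa\log 2\kappa)$ steps. The proof rests on an energy inequality that couples the disparity to the training gradient.

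## 1 Introduction

Batch selection is an attractive way to reduce discrimination because it leaves the rest of a learning pipeline intact. FairBatch (Anonymous, 2020; published as Roh et al., 2021) compares the current losses of the sensitive groups and moves a fixed amount of sampling probability to the group that is doing worse.

The theory of this rule is narrower than its use. Lemmas 1 and 2 of the FairBatch manuscript treat two groups. They state that the squared loss gap is quasi-convex in the sampling weight, and that $T$ sign updates minimize it to within $1/\sqrt T$. The published version gives $|\lambda^{(t)}-\lambda^*|\le\max\{|\lambda^{(0)}-\lambda^*|-t\alpha,\alpha\}$ for step size $\alpha$. Both results need a scalar weight and an exact retraining per update. Neither covers equalized odds, three or more groups, or the single-run algorithm in the experiments. Recent single-run bilevel methods for fairness allow many groups, but they use second-order information and guarantee stationarity (Tanji et al., 2026).

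We give global guarantees for the comparison rule itself. Quasi-convexity fails with two disparities, so we first replace it by a certificate that we call the *correctable disparity*. With retraining, this certificate is $O(L/T)$ at the last iterate (Theorem 1). The resulting bound on the disparity is optimal, even among randomized algorithms that see the trained models and their numerical losses (Theorem 2).

We then remove the retraining. The usual way to do so keeps the model close to the current optimum, which takes about $\kappa$ gradient steps per update and $O(\kappa L/\varepsilon)$ steps in total. We show that one step per update suffices, so that
$$O(L/\varepsilon+\kappa\log 2\kappa)$$
gradient steps bring the certificate below $\varepsilon$ (Theorem 3). In the manuscript's two-group setting, this gives error $O(L^2/T^2)$ in its squared objective after $T\gtrsim\kappa\log2\kappa$ gradient steps. Its Lemma 2 gives $1/\sqrt T$ after $T$ complete trainings.

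Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them to standard fairness measures. Section 5 discusses earlier work. All proofs are in the appendix.

## 2 Bilevel Optimization with Many Groups

**Preliminaries** The data are divided into *strata* $i=1,\dots,d$, such as the label classes. Stratum $i$ is divided into a finite set $Z_i$ of sensitive groups. For a model $w$ in a set $\mathcal W$, let $f_{iz}(w)$ be the loss of group $z$ in stratum $i$, scaled by the stratum's share of the batch. The function $h(w)$ collects all other terms, including regularization.

A weight vector $\lambda\in\Lambda$ consists of one probability vector $\lambda_i$ on each $Z_i$. We measure changes of weights, and spreads of losses, by
$$\|\lambda-\lambda'\|=\max_i\tfrac12\|\lambda_i-\lambda_i'\|_1,\qquad \operatorname{sp}(u)=\sum_i\Big(\max_z u_{iz}-\min_z u_{iz}\Big).$$

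**Problem Definition** Let $\mathcal L(w,\lambda)=h(w)+\langle\lambda,f(w)\rangle$. We assume that $\mathcal L(\cdot,\lambda)$ attains its minimum, fix a minimizer $w_\lambda$, and write $\ell(\lambda)=f(w_\lambda)$. The bilevel problem is
$$\min_{\lambda\in\Lambda}F(\lambda):=\operatorname{sp}(\ell(\lambda)).$$
For one stratum with two groups, $F^2$ is the objective of the manuscript. An instance has *margin* $\rho\ge0$ if some $\lambda^\circ$ with all entries at least $\rho$ satisfies $F(\lambda^\circ)=0$.

Two independent copies of the manuscript's quadratic example already give an $F$ that is not quasi-convex (Appendix A.1). We therefore work with the *correctable disparity*
$$R(u,\lambda)=\sum_i\Big(\max_z u_{iz}-\min_{z:\lambda_{iz}>0}u_{iz}\Big),\qquad R(\lambda)=R(\ell(\lambda),\lambda).$$
It differs from $F$ only by ignoring well-off groups that have no probability left to give. Our rates use the following condition, which does not require convex losses.

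**Assumption 1.** $\operatorname{sp}(\ell(\lambda)-\ell(\lambda'))\le L\|\lambda-\lambda'\|$ for some $L>0$ and all $\lambda,\lambda'\in\Lambda$.

Let $P(w)=h(w)+\sum_i\max_z f_{iz}(w)$ be the worst-group objective. A small value of $R$ certifies both accuracy and fairness.

**Lemma 1** (Certificate). *For every $\lambda\in\Lambda$:*

1. *$P(w_\lambda)\le\inf P+R(\lambda)$. Hence $\mathcal L(w_\lambda,\lambda^0)\le\mathcal L(w',\lambda^0)+R(\lambda)$ for all reference weights $\lambda^0\in\Lambda$ and every model $w'$ with $\operatorname{sp}(f(w'))=0$.*
2. *For one stratum with two groups, $F$ is quasi-convex, and either $\lambda$ minimizes $F$ or $F(\lambda)=R(\lambda)$.*
3. *If the instance has margin $\rho$, then $\rho F(\lambda)\le R(\lambda)$. If Assumption 1 also holds, then $F(\lambda)^2\le4LR(\lambda)$.*

Take $\lambda^0$ to be the population proportions. Part 1 then says that the overall training loss is within $R(\lambda)$ of that of every perfectly fair model.

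## 3 Convergence of FairBatch

We use one update rule throughout. Given integers $J\ge1$ and $N\ge0$, the rounds are divided into phases $j=0,\dots,2J$. Phase $j$ has step size and length
$$a_j=2^{-j},\qquad n_j=4\cdot2^{\min\{j,\,2J-j\}}+N.$$
The total number of rounds is $T=12\cdot2^J-8+(2J+1)N$. We write $\alpha_t$ for the step size of round $t$.

> **Algorithm 1: FairBatch with halving step sizes.**
> Start at any vertex $\lambda_1$ of $\Lambda$. For $t=1,\dots,T$:
> 1. Obtain a vector $u_t$ of group losses.
> 2. In each stratum $i$, let $z_i^+$ be a group of largest loss. Let $z_i^-$ be a group of smallest loss among those with positive weight. Break ties arbitrarily.
> 3. Set $\lambda_{t+1}=\lambda_t+\alpha_ts_t$, where $s_t=\sum_i(\mathbf e_{iz_i^+}-\mathbf e_{iz_i^-})$ and the $\mathbf e_{iz}$ are unit vectors.

Every entry of $\lambda_t$ is a multiple of $\alpha_t$, so the iterates stay in $\Lambda$. With two groups per stratum, this is the sign update in Algorithms 1 and 2 of the manuscript, stopped at the boundary. It uses only comparisons of losses.

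### 3.1 Exact Algorithm

The exact algorithm retrains in every round and uses $u_t=\ell(\lambda_t)$. We also allow random errors in $u_t$.

**Theorem 1** (Retraining). *Let Assumption 1 hold and take $N=0$. If $\mathbb E\operatorname{sp}(u_t-\ell(\lambda_t))\le L\alpha_t+\zeta$ for some $\zeta\ge0$ and all $t$, then*
$$\mathbb E\,R(\lambda_T)\le\frac{1080L}{T}+(10J+20)\zeta.$$
*In particular, with exact retraining on an instance of margin $\rho$,*
$$F(\lambda_T)\le L\min\Big\{\frac{1080}{\rho T},\ \frac{66}{\sqrt T}\Big\}.$$

The schedule needs neither $L$ nor $\rho$. Both branches of the bound are optimal. To make this precise, a *retraining algorithm* chooses $T$ weight vectors adaptively. For each one it receives $w_\lambda$, $f(w_\lambda)$ and $h(w_\lambda)$. It then outputs any $\hat\lambda\in\Lambda$.

**Theorem 2** (Lower bound). *Let $L>0$, $\rho\in[0,1/4]$, $T\ge1$ and $n=T+1$. For every deterministic retraining algorithm, there is an instance with $n+1$ two-group strata that satisfies Assumption 1, has margin $\rho$, and gives*
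$$F(\hat\lambda)\ge\frac{L}{2000\max\{\rho n,\sqrt n\}}.$$
*For every randomized algorithm, the same bound holds with probability at least $1/2$ on such an instance with $O(n^3\log n)$ strata.*

The optimal dimension-free disparity is therefore $\Theta(L/(\rho T+\sqrt T))$. Taking $\rho=1/4$ and applying Lemma 1 shows that the rate $L/T$ for $R$ is optimal as well.

### 3.2 Single-Run Algorithm

We now keep one model $w_t$ and use $u_t=f(w_t)$. All gradients are taken in $w$.

**Assumption 2.** $\mathcal W=\mathbb R^p$. For every $\lambda\in\Lambda$, the function $\mathcal L(\cdot,\lambda)$ is $\mu$-strongly convex and has a $\beta$-Lipschitz gradient. Also, $\operatorname{sp}(f(w)-f(w'))\le G\|w-w'\|_2$ for all $w,w'$, where $\mu,G>0$.

This implies Assumption 1 with $L=G^2/\mu$, and $L$ has that value in this subsection. Put $\kappa=\beta/\mu$. We call $w_1$ a *warm start* if $\|\nabla\mathcal L(w_1,\lambda_1)\|_2\le G$. From any $w$, gradient descent reaches a warm start in $O(\kappa\log(2+\|\nabla\mathcal L(w,\lambda_1)\|_2/G))$ steps.

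Theorem 1 already covers minibatch SGD when the epochs are long enough.

**Corollary 1** (Minibatch SGD). *Let Assumption 2 hold, let $w_1$ be a warm start, and take $N=0$. Obtain $w_{t+1}$ from $w_t$ by $E\ge2\kappa$ SGD steps on $\mathcal L(\cdot,\lambda_{t+1})$ with learning rate $2/(\mu E)$. If the minibatch gradients are conditionally unbiased with variance at most $\sigma^2$, then*
$$\mathbb E\,R(\lambda_T)\le\frac{1080L}{T}+(20J+40)\frac{G\sigma}{\mu\sqrt E}.$$

Even without noise, this spends order $\kappa L/\varepsilon$ gradient steps to reach $R\le\varepsilon$. Consider instead a single step per round:
$$w_{t+1}=w_t-\gamma v_t,\qquad v_t=\nabla\mathcal L(w_t,\lambda_{t+1}).\tag{1}$$
The model now lags behind the weights, so the comparisons can disagree with those of the exact algorithm. The next lemma controls the lag without asking the comparisons to be correct.

**Lemma 2** (Energy inequality). *Let Assumption 2 hold and $0<\gamma\le1/(2\beta)$. Put $\theta=\gamma\mu$ and $K_t=\frac\gamma2\|v_t\|_2^2$. Along (1), for all $t\ge2$,*
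$$\alpha_t\big(R(u_t,\lambda_t)-R(u_{t-1},\lambda_t)\big)+K_t\le(1-\theta)K_{t-1}+\theta L\alpha_t^2.$$

Thus the gradient can grow only when the disparity falls, apart from a source term $\theta L\alpha_t^2$. The source and the damping $\theta K_{t-1}$ carry the same factor $\theta$. This is why the condition number disappears from the rate.

**Theorem 3** (Main theorem). *Let Assumption 2 hold and let $w_1$ be a warm start. Choose $0<\gamma\le1/(2\beta)$ and $40/(\gamma\mu)\le N\le2^J$. Run Algorithm 1 with (1), and return $\hat w=w_T$ and $\hat\lambda=\lambda_{T+1}$. Then*
$$R(\hat\lambda)\le\frac{414L}{2^J},\qquad \operatorname{sp}\big(f(\hat w)-\ell(\hat\lambda)\big)\le\frac{5L}{2^J},\qquad P(\hat w)-\inf P\le\frac{420L}{2^J}.$$
*For every $\varepsilon>0$, the parameters can be chosen so that all three quantities are at most $\varepsilon$ and*
$$T=O(L/\varepsilon+\kappa\log2\kappa).$$

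By Lemma 1, the returned model has disparity $O(L/(\rho T+\sqrt T))$ on instances of margin $\rho$, once $T\gtrsim\kappa\log2\kappa$. This is the guarantee of Theorem 1, with $T$ now counting gradient steps.

The term $L/\varepsilon$ cannot be improved for this rule by any choice of step sizes or inner solver. This follows from the standard sparsity example (Jaggi, 2013). Take one stratum with $T+2$ groups, $f_z(w)=-w_z$ and $h(w)=\frac12\|w\|_2^2$. Then $\kappa=1$, $L=2$ and $\ell(\lambda)=-\lambda$. At most $T+1$ groups have positive weight after $T$ updates, so $R(\lambda_{T+1})\ge1/(T+1)$.

## 4 Application to Fairness Measures

As in the FairBatch analysis, the disparities below are disparities of the training loss.

**Equal Opportunity** There is one stratum, consisting of the positive examples, and $h$ contains the loss on the negative examples. Then $F$ is the largest gap over all pairs of groups. For two groups, Lemma 1 and Theorem 3 give $F(\hat\lambda)^2-\min F^2\le(414L/2^J)^2$, whether or not perfect fairness is attainable.

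**Equalized Odds** Each label is a stratum, and all strata are updated together. Consider logistic regression with features of norm at most $X$ and regularizer $\frac\mu2\|w\|_2^2$. Assumption 2 holds with $G=2X$ and $\beta=\mu+X^2/4$, whatever the number of groups.

**Demographic Parity** Roh et al. (2021) use a surrogate that balances the two labels within each sensitive group. Our results apply to that surrogate, with the roles of labels and groups exchanged. They do not cover Algorithm 3 of the manuscript, which compares losses other than those being trained.

## 5 Related Work

**Model Fairness** The closest results are the scalar, exact-retraining guarantees of Anonymous (2020) and Roh et al. (2021). Under Assumption 1, the latter already yields an $O(L/T)$ rate for two groups. Khalili et al. (2023) equalize two convex losses by bisection over convex programs.

Treating group weights as dual variables is standard (Agarwal et al., 2018; Martinez et al., 2020), and Lemma 1(1) is weak duality. Abernethy et al. (2022) always sample the worst-off group, which corresponds to $\alpha_t=1$. They bound the worst-group loss and do not solve the outer problem in $\lambda$. Tanji et al. (2026) allow general fairness objectives and prove stationarity. Our guarantees are global but specific to loss disparities.

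**Conditional Gradient Methods** The direction $s_t$, and the use of dyadic steps for feasibility, are those of the pairwise method of Garber & Meshi (2016). Their main theorem assumes strong convexity of the objective in the weights, which we do not have.

Jaggi (2013) shows that the Frank–Wolfe gap is $O(1/T)$ at some iterate. Together with the argument of Lemma 1(3), this gives the disparity order of Theorem 1 for the best of $T$ retrained models, selected using numerical losses. Theorem 1 controls the larger quantity $R$, at the last iterate, from comparisons alone.

**Last Iterates and Primal–Dual Dynamics** Comparing later iterates with an earlier one comes from Shamir & Zhang (2013). Shrinking final phases, and tracking the best iterate of each phase, come from Jain et al. (2019). Both papers concern function values of SGD.

Squared gradients are classical Lyapunov functions for primal–dual flows (Feijer & Paganini, 2010). We know of no earlier version of Lemma 2 or Theorem 3 for a discontinuous comparison rule. Methods that use every group's gradient and solve a minimax subproblem in each step can converge linearly (Nesterov, 2018, Section 2.3), but they replace the training algorithm.

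**Lower Bounds** Theorem 2 builds on the shifted-maximum construction and resisting oracle of Guzmán & Nemirovski (2015). The extension to randomized algorithms follows the approach of Woodworth & Srebro (2016). Guzmán and Nemirovski bound function values, and their smoothing loses a logarithmic factor. To match Theorem 1, we use a nested smoothing and add a stratum that produces the dependence on $\rho$.

## 6 Conclusion

The FairBatch rule converges for any number of labels and groups at the optimal dimension-free retraining rate. For smooth strongly convex training, one gradient step per update gives the same guarantee with $L=G^2/\mu$.

The results have the following limits.

- If there are several disparities and no perfectly fair weights, we obtain small $R$ and near-optimal $P$. We do not claim to minimize $F$.
- The schedule is chosen for a given horizon.
- Theorem 3 uses full gradients. Minibatch noise is covered by Corollary 1, which needs longer epochs.
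- Theorem 2 concerns Assumption 1 with a growing number of strata. It does not exclude faster algorithms for few groups or under Assumption 2.

## A Appendix

Appendix A.1 gives the counterexample to quasi-convexity, and Appendix A.2 collects basic facts. Appendices A.3–A.8 prove the results in the order in which they were stated.

### A.1 Numerical Example

Give the losses $(w+1)^2$ and $2(w-1)^2$ the weights $x$ and $1-x$. The minimizer is $w=(2-3x)/(2-x)$, and the loss difference there is $D(x)=8-16/(2-x)^2$. Two copies acting on separate coordinates give $F(x_1,x_2)=|D(x_1)|+|D(x_2)|$. This function is not quasi-convex, because
$$F(0,\tfrac12)=F(\tfrac12,0)=\tfrac{44}{9}<\tfrac{272}{49}=F(\tfrac14,\tfrac14).$$

### A.2 Basic Facts

**The certificate.** Passing from $\lambda$ to $\lambda'$ moves mass at most $\|\lambda'-\lambda\|\le1$ in each stratum. That mass leaves the support of $\lambda$. Hence
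$$\langle u,\lambda'-\lambda\rangle\le R(u,\lambda)\|\lambda'-\lambda\|\le\operatorname{sp}(u)\|\lambda'-\lambda\|.\tag{2}$$
The function $R(\cdot,\lambda)$ is subadditive and lies between $0$ and the seminorm $\operatorname{sp}$, so
$$|R(u,\lambda)-R(u',\lambda)|\le\operatorname{sp}(u-u').\tag{3}$$
The definition of $s_t$ gives
$$\langle s_t,u_t\rangle=R(u_t,\lambda_t),\qquad\langle s_t,u\rangle\le R(u,\lambda_t)\quad\text{for every }u.\tag{4}$$
An update adds only groups of largest loss to the support, and the first update puts all mass on such groups. Therefore
$$R(u_t,\lambda_{t+1})\le R(u_t,\lambda_t),\qquad R(u_1,\lambda_2)=0.\tag{5}$$

**The dual function.** Put $q(\lambda)=\mathcal L(w_\lambda,\lambda)$. The inequalities $q(\lambda')\le\mathcal L(w_\lambda,\lambda')$ and $q(\lambda)\le\mathcal L(w_{\lambda'},\lambda)$ give
$$\langle\ell(\lambda'),\lambda'-\lambda\rangle\le q(\lambda')-q(\lambda)\le\langle\ell(\lambda),\lambda'-\lambda\rangle.\tag{6}$$
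Under Assumption 1, (2) and (6) imply
$$q(\lambda')-q(\lambda)\ge\langle\ell(\lambda),\lambda'-\lambda\rangle-L\|\lambda'-\lambda\|^2.\tag{7}$$

**Strong convexity.** Let $\varphi$ be $\mu$-strongly convex with $\beta$-Lipschitz gradient and minimizer $w^*$. We use the following standard facts (Nesterov, 2018, Section 2.1).

- $\|w-w^*\|_2\le\|\nabla\varphi(w)\|_2/\mu$ and $\varphi(w)-\varphi(w^*)\le\|\nabla\varphi(w)\|_2^2/(2\mu)$.
- $\varphi(w')\ge\varphi(w)+\langle\nabla\varphi(w),w'-w\rangle+\|\nabla\varphi(w')-\nabla\varphi(w)\|_2^2/(2\beta)$.
- A gradient step of size $\gamma\le1/\beta$ is a $(1-\gamma\mu)$-contraction.

Under Assumption 2, (2) shows that $\mathcal L(\cdot,\lambda)-\mathcal L(\cdot,\lambda')$ is $G\|\lambda-\lambda'\|$-Lipschitz. Thus
$$\|\nabla\mathcal L(w,\lambda)-\nabla\mathcal L(w,\lambda')\|_2\le G\|\lambda-\lambda'\|,\qquad\|w_\lambda-w_{\lambda'}\|_2\le\frac G\mu\|\lambda-\lambda'\|.\tag{8}$$
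In particular, Assumption 1 holds with $L=G^2/\mu$.

**The schedule.** Let $I_j$ be the set of rounds in phase $j$, and let $A_j=a_jn_j$. For $j\le J$ we have $A_j=4+a_jN$. Since $a_{j-1}=2a_j$ and $n_{j-1}\le2n_j$,
$$\sum_{k\in I_{j-1}\cup I_j}\alpha_k\le5A_j,\qquad B_j:=\sum_{k\in I_{j-1}\cup I_j}\alpha_k^2\le9a_jA_j.\tag{9}$$

**Lemma 3.** *Let $b,c\ge0$ and $y_0\le2c+b$. Suppose that $y_j\le y_{j-1}/4+ca_j+b$ for $1\le j\le J$, and that $y_j\le y_{j-1}+ca_j+b$ for $J<j\le2J$. Then $y_{2J}\le3c2^{-J}+(J+\frac43)b$.*

*Proof.* Induction gives $y_j\le2ca_j+\frac43b$ for $j\le J$. The remaining increments sum to at most $c2^{-J}+Jb$. □

### A.3 Proof for Lemma 1

**Part 1.** In each stratum, the $\lambda$-average of the losses is at least their minimum over the support. So, for every $w$,
$$\mathcal L(w,\lambda)\le P(w)\le\mathcal L(w,\lambda)+R(f(w),\lambda).\tag{10}$$
The left inequality gives $q(\lambda)\le\inf P$. The right inequality at $w_\lambda$ then gives the first claim. The second follows from $\mathcal L(w_\lambda,\lambda^0)\le P(w_\lambda)$ and $P(w')=\mathcal L(w',\lambda^0)$.

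**Part 2.** Let $x$ be the weight of the first group, and let $D(x)$ be its loss minus that of the second group. By (6), $D$ is nonincreasing, so $F=|D|$ is quasi-convex. We have $R=|D|$ unless $x=1$ and $D(1)>0$, or $x=0$ and $D(0)<0$. In both exceptional cases $x$ minimizes $|D|$.

**Part 3.** Suppose that, in each stratum, $\nu\in\Lambda$ gives weight at least $\eta$ to a group with the smallest entry of $\ell(\lambda)$. Then (6) gives
$$q(\nu)-q(\lambda)\le\langle\ell(\lambda),\nu-\lambda\rangle\le R(\lambda)-\eta F(\lambda).$$
The vector $\ell(\lambda^\circ)$ is constant on each stratum, so $\lambda^\circ$ maximizes $q$ by (6). Taking $\nu=\lambda^\circ$ and $\eta=\rho$ proves $\rho F(\lambda)\le R(\lambda)$.

Next let $\nu=(1-\eta)\lambda^\circ+\eta\nu'$, where $\nu'$ is a vertex supported on groups of smallest loss. By (7), $q(\nu)\ge q(\lambda^\circ)-L\eta^2$. Hence $\eta F(\lambda)\le R(\lambda)+L\eta^2$ for all $\eta\in[0,1]$. Assumption 1 gives $F(\lambda)\le L$, so we may take $\eta=F(\lambda)/(2L)$. This yields $F(\lambda)^2\le4LR(\lambda)$. □

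### A.4 Proof for Theorem 1

Write $R_t=R(\lambda_t)$, $e_t=\operatorname{sp}(u_t-\ell(\lambda_t))$ and $c_t=L\alpha_t+2e_t$. Then $\mathbb Ec_t\le3L\alpha_t+2\zeta$. By (3) and (5),
$$R_{t+1}\le R(u_t,\lambda_{t+1})+e_t+L\alpha_t\le R_t+c_t,\qquad R_2\le c_1.\tag{11}$$
By (3) and (4), $\langle s_t,\ell(\lambda_t)\rangle\ge R_t-2e_t$. So (7) gives
$$q(\lambda_{t+1})-q(\lambda_t)\ge\alpha_t(R_t-c_t).$$

Sum this over rounds $r,\dots,t$, and put $S=\sum_{k=r}^t\alpha_k$. By (6) and (2), $q(\lambda_{t+1})-q(\lambda_r)\le R_r\min\{1,S\}$. Therefore, on every sample path,
$$\sum_{k=r}^t\alpha_kR_k\le R_r\min\{1,S\}+\sum_{k=r}^t\alpha_kc_k.\tag{12}$$

Let $m_j=\min_{k\in I_j}R_k$ and $X_j=\sum_{k\in I_{j-1}\cup I_j}\alpha_kc_k$. Apply (12) with $r\in I_{j-1}$ attaining $m_{j-1}$ and with $t=\max I_j$.

- If $j\le J$, then $A_jm_j\le m_{j-1}+X_j$, and $A_j=4$.
- If $j>J$, subtract $SR_r$ from both sides. The terms $\alpha_k(R_k-R_r)$ with $k\in I_{j-1}$ are nonnegative, so $A_j(m_j-m_{j-1})\le X_j$.

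By (9), $\mathbb EX_j/A_j\le27La_j+10\zeta$. By (11), $\mathbb Em_0\le3L+2\zeta$. Lemma 3 now gives
$$\mathbb Em_{2J}\le81L2^{-J}+(10J+\tfrac{40}3)\zeta.$$
The last phase has four rounds, so (11) gives $\mathbb ER_T\le\mathbb Em_{2J}+9L4^{-J}+6\zeta$. Thus $\mathbb ER_T\le90L2^{-J}+(10J+20)\zeta$. Since $T\le12\cdot2^J$, the first claim follows.

With exact retraining, the same bounds hold on every path with $\zeta=0$. Lemma 1(3) then gives the second claim. □

### A.5 Proof for Theorem 2

**Step 1: From a convex function to an instance.** Index the strata by $0,\dots,D$. Give the two groups of stratum $i$ the weights $\frac12+x_i$ and $\frac12-x_i$, where $x\in[-\frac12,\frac12]^{D+1}$.

Let $\phi$ be convex and differentiable on $\mathbb R^{D+1}$, with convex conjugate $\phi^*$. Set
$$\mathcal W=\operatorname{dom}\phi^*,\qquad h=\phi^*,\qquad f_{i1}(w)=-w_i/2,\qquad f_{i2}(w)=w_i/2.$$
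Then $\mathcal L(w,\lambda)=\phi^*(w)-\langle x,w\rangle$, whose unique minimizer is $\nabla\phi(x)$. Hence $F=\|\nabla\phi(x)\|_1$, and the answer to a query is determined by $x$, $\phi(x)$ and $\nabla\phi(x)$.

Assumption 1 holds if $\nabla\phi$ is $L$-Lipschitz from $\ell_\infty$ to $\ell_1$. For a convex function on the whole space, this is equivalent to
$$\phi(x')\le\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\tfrac L2\|x'-x\|_\infty^2\quad\text{for all }x,x'\tag{13}$$
(Nesterov, 2018, Theorem 2.1.5).

**Step 2: The construction.** Let $b_1,\dots,b_n$ have unit $\ell_1$ norm and disjoint supports that avoid coordinate $0$. Put $\delta=1/(24n)$ and $y_i(x)=\langle b_i,x\rangle-3i\delta$. Define
$$\psi(u)=\begin{cases}\delta e^{u/\delta},&u\le0,\\ \delta+u,&u\ge0,\end{cases}\qquad g_n=y_n+\delta,\qquad g_i=g_{i+1}+\psi(y_i-g_{i+1})\quad(i<n).$$
The map $(y,g)\mapsto g+\psi(y-g)$ is convex, $C^1$, and nondecreasing in each argument. Its value lies between $\max\{y,g\}$ and $\max\{y,g\}+\delta$. Hence every $g_i$ is convex and $C^1$, we have $g_1\ge\dots\ge g_n$, and
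$$g_i\le\max_{j\ge i}\big(y_j+(j-i+1)\delta\big).\tag{14}$$

Let $\eta=\max\{\rho,n^{-1/2}\}\le1$. Let $H$ satisfy $H(0)=0$ and $H'(u)=\min\{1,\max\{0,u/\eta\}\}$. Define
$$U(x)=x_0+\tfrac12-\rho+16\eta\big(g_1(x)+\tfrac14\big),\qquad\phi=\frac{L}{2000\eta n}\,H\circ U.$$
The function $\phi$ is convex and $C^1$.

**Step 3: Smoothness.** Restrict all functions to a line whose direction has $\ell_\infty$ norm one. With $\pi_i=\psi'(y_i-g_{i+1})\in(0,1]$,
$$g_i'=\pi_iy_i'+(1-\pi_i)g_{i+1}'.$$
By induction, $|g_i'|\le1$ and $g_i'$ is Lipschitz. Since $\pi_i=\exp(\min\{0,y_i-g_{i+1}\}/\delta)$, we have $|\pi_i'|\le2\pi_i/\delta$ almost everywhere. Therefore, almost everywhere,
$$g_i''=\pi_i'(y_i'-g_{i+1}')+(1-\pi_i)g_{i+1}''\le\pi_i\frac4\delta+(1-\pi_i)g_{i+1}''.$$
Starting from $g_n''=0$, this gives $g_1''\le4/\delta=96n$. Using $|U'|\le17$ and $\eta^2n\ge1$,
$$(H\circ U)''\le289/\eta+1536\eta n\le1825\eta n.$$
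Integrating twice proves (13).

**Step 4: Margin.** Let $x_0^\circ=\rho-\frac12$, and let $x^\circ=-\frac14\operatorname{sign}(\sum_ib_i)$ on the other coordinates. All the corresponding weights are at least $\rho$. We have $\langle b_i,x^\circ\rangle=-\frac14$ for every $i$, so (14) gives $g_1(x^\circ)\le-\frac14$. Hence $U(x^\circ)\le0$ and $\nabla\phi(x^\circ)=0$.

**Step 5: Uninformative points.** Call a feasible $x$ *$t$-blind* if
$$\langle b_t,x\rangle\ge-\delta\qquad\text{and}\qquad\langle b_j,x\rangle\le\langle b_t,x\rangle+\delta\quad\text{for all }j>t.$$
For such an $x$ and $t<n$, (14) gives $g_{t+1}(x)\le y_t(x)-\delta$. So $g_t=y_t+\delta$ near $x$, and this also holds for $t=n$.

Thus $\phi$ agrees near $x$ with the function $\phi^{[t]}$ obtained by setting $g_t=y_t+\delta$ everywhere. That function depends only on $b_1,\dots,b_t$.

Moreover, $g_1(x)\ge g_t(x)\ge-3t\delta\ge-\frac18$. Hence $U(x)\ge2\eta-\rho\ge\eta$, and
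$$F\ge\partial_0\phi(x)=\frac{L}{2000\eta n}=\frac{L}{2000\max\{\rho n,\sqrt n\}}.\tag{15}$$

**Step 6: The adversary.** Treat the output as query number $n$, and answer the $t$-th query $x^t$ using $\phi^{[t]}$. If every $x^t$ is $t$-blind, this run is also the run on $\phi$, and (15) applies to the output.

For a deterministic algorithm, take $D=n$. After seeing $x^t$, choose an unused coordinate in $\{1,\dots,n\}$ on which $|x^t|$ is largest. Let $b_t$ be the signed unit vector on that coordinate with $\langle b_t,x^t\rangle\ge0$. Then every $x^t$ is $t$-blind.

For a randomized algorithm, take $D=nk$ with $k=\lceil2\delta^{-2}\ln(4n^2)\rceil$. Give each $b_i$ independent uniform entries $\pm1/k$ on its own block of $k$ coordinates. In the run just described, $x^t$ is independent of $b_t,\dots,b_n$. For $j\ge t$, Hoeffding's inequality gives
$$\Pr\big(|\langle b_j,x^t\rangle|>\delta/2\big)\le2e^{-k\delta^2/2}\le\frac1{2n^2}.$$
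By a union bound, every $x^t$ is $t$-blind with probability at least $1/2$. Averaging over $b_1,\dots,b_n$ yields one fixed instance on which (15) holds at the output with probability at least $1/2$. □

### A.6 Proof for Corollary 1

Let $\gamma=2/(\mu E)\le1/\beta$. Conditionally on the past, one SGD step $w\to w^+$ with weights $\lambda$ satisfies
$$\mathbb E\|w^+-w_\lambda\|_2^2\le(1-\gamma\mu)^2\|w-w_\lambda\|_2^2+\gamma^2\sigma^2.$$
So $E$ steps multiply the mean squared distance by at most $e^{-4}$ and add at most $\gamma\sigma^2/\mu$. Put $\delta_t=(\mathbb E\|w_t-w_{\lambda_t}\|_2^2)^{1/2}$. By (8),
$$\delta_{t+1}\le\frac14\Big(\delta_t+\frac{G\alpha_t}\mu\Big)+\frac{\sqrt2\,\sigma}{\mu\sqrt E}.$$
We have $\delta_1\le G/\mu$ and $\alpha_{t+1}\ge\alpha_t/2$. Induction therefore gives $\delta_t\le G\alpha_t/\mu+2\sigma/(\mu\sqrt E)$. Theorem 1 applies with $\zeta=2G\sigma/(\mu\sqrt E)$. □

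### A.7 Proof for Lemma 2

Write $\mathcal L_t=\mathcal L(\cdot,\lambda_t)$, so that $v_{t-1}=\nabla\mathcal L_t(w_{t-1})$. Put $\Delta=\nabla\mathcal L_t(w_t)-v_{t-1}$. By (4),
$$\begin{aligned}\alpha_t\big(R(u_t,\lambda_t)-R(u_{t-1},\lambda_t)\big)&\le\alpha_t\langle s_t,u_t-u_{t-1}\rangle\\&=\big[\mathcal L_{t+1}(w_t)-\mathcal L_{t+1}(w_{t-1})\big]-\big[\mathcal L_t(w_t)-\mathcal L_t(w_{t-1})\big].\end{aligned}$$

By strong convexity of $\mathcal L_{t+1}$ at $w_t$, the first bracket is at most
$$-\gamma\langle v_t,v_{t-1}\rangle-\theta K_{t-1}=\tfrac\gamma2\|v_t-v_{t-1}\|_2^2-K_t-(1+\theta)K_{t-1}.$$
By convexity and smoothness of $\mathcal L_t$, the second bracket is at least
$$-2K_{t-1}+\frac{\|\Delta\|_2^2}{2\beta}\ge-2K_{t-1}+\gamma\|\Delta\|_2^2.$$
Finally, (8) gives $\|v_t-v_{t-1}\|_2\le\|\Delta\|_2+G\alpha_t$. Since $\gamma G^2=\theta L$,
$$\tfrac\gamma2\|v_t-v_{t-1}\|_2^2\le\gamma\|\Delta\|_2^2+\theta L\alpha_t^2.$$
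The terms in $\Delta$ cancel. The difference of the brackets is therefore at most $-K_t+(1-\theta)K_{t-1}+\theta L\alpha_t^2$. □

### A.8 Proof for Theorem 3

We keep the notation $\mathcal L_t$. In this proof, $R_t=R(u_t,\lambda_t)$ is the correctable disparity of the current model. Note that $\theta\le\frac12$. Define
$$M_t=R_t+\frac{K_t}{2\alpha_t},\qquad m_j=\min_{t\in I_j}M_t.$$

**Step 1: Two inequalities on a window.** For rounds $r\le t$, put
$$S=\sum_{k=r}^t\alpha_k,\qquad W=\frac{K_t}\theta+\sum_{k=r}^{t-1}K_k.$$
By (4), $\mathcal L_{k+1}(w_k)=\mathcal L_k(w_k)+\alpha_kR_k$. By convexity, $\mathcal L_{k+1}(w_{k+1})\ge\mathcal L_{k+1}(w_k)-2K_k$. Summing gives
$$\mathcal L_{t+1}(w_t)-\mathcal L_r(w_r)\ge\sum_{k=r}^t\alpha_kR_k-2\sum_{k=r}^{t-1}K_k.$$
In the other direction, strong convexity and (2) give
$$\mathcal L_{t+1}(w_t)-\frac{K_t}\theta\le q(\lambda_{t+1})\le\mathcal L_{t+1}(w_r)\le\mathcal L_r(w_r)+R_r\min\{1,S\}.$$
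Combine these two bounds and add $\frac12\sum_{k=r}^tK_k$ to both sides. This gives
$$\sum_{k=r}^t\alpha_kM_k\le R_r\min\{1,S\}+\tfrac52W.\tag{16}$$

By (5), $R(u_{k-1},\lambda_k)\le R_{k-1}$. Summing Lemma 2 over $k=r+1,\dots,t$ therefore gives
$$\theta W\le K_r+\theta L\sum_{k=r+1}^t\alpha_k^2+\sum_{k=r+1}^t\alpha_k(R_{k-1}-R_k).\tag{17}$$

**Step 2: Consecutive phases.** Fix $j\ge1$. Let $r\in I_{j-1}$ attain $m_{j-1}$, and put
$$\tau=\max I_{j-1},\qquad t=\max I_j,\qquad a=a_j,\qquad X=K_r+\theta LB_j.$$
The step size is $2a$ in phase $j-1$ and $a$ in phase $j$. Applying (17) to the windows $[r,\tau]$ and $[r,t]$ gives
$$K_\tau\le X+2a(R_r-R_\tau),\qquad\theta W\le X+a(R_r-R_\tau)+a(R_r-R_t).\tag{18}$$
Here and below, $W$ and $S$ refer to $[r,t]$.

*Case 1 ($j\le J$).* Since $4aM_r=4aR_r+K_r$, (18) gives $\theta W\le4aM_r+\theta LB_j$. By (16),
$$A_jm_j\le\Big(1+\frac{10a}\theta\Big)m_{j-1}+\tfrac52LB_j.$$
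We have $A_j=4+aN\ge4(1+10a/\theta)$. With (9), this gives
$$m_j\le m_{j-1}/4+23La_j.$$

*Case 2 ($j>J$).* We claim that $m_j\le m_{j-1}+68La_j$. We may assume $m_j>m_{j-1}$. Then $M_k\ge M_r\ge R_r$ throughout the window. In particular,
$$R_r-R_\tau\le\frac{K_\tau}{4a},\qquad R_r-R_t\le\frac{K_t}{2a}.$$
The first inequality in (18) now gives $K_\tau\le2X$. The second, together with $K_t\le\theta W$, gives
$$\theta W\le X+\tfrac14K_\tau+\tfrac12K_t\le\tfrac32X+\tfrac12\theta W.$$
Thus $W\le3X/\theta$. Subtract $SM_r$ from both sides of (16), and use $S\ge aN$ and $N\ge40/\theta$:
$$\begin{aligned}A_j(m_j-m_{j-1})&\le\sum_{k=r}^t\alpha_k(M_k-M_r)\le\tfrac52W-\frac{SK_r}{4a}\\&\le\tfrac{15}2LB_j+\Big(\frac{15}{2\theta}-\frac N4\Big)K_r\le\tfrac{15}2LB_j.\end{aligned}$$
The claim follows from (9).

**Step 3: The first phase.** The warm start and (8) give $\|v_1\|_2\le2G$, so $K_1\le2\theta L$. Apply Lemma 2 at $t=2$, where $\alpha_2=1$ and $R(u_1,\lambda_2)=0$. This gives
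$$m_0\le R_2+K_2\le3\theta L\le2L.$$
Lemma 3 with $c=68L$ and $b=0$ now yields $m_{2J}\le204L2^{-J}$.

**Step 4: The last iterate.** Let $r\in I_{2J}$ attain $m_{2J}$, and apply (17) on $[r,T]$. The step size there is $4^{-J}$. Since $N\ge80$, we have $\theta(T-r)\le(N+3)/2\le2^J$. Hence
$$R_T+4^JK_T\le2m_{2J}+L2^{-J}\le409L2^{-J}.$$
Since $1/\theta\le2^J/40$, it follows that $K_T/\theta\le11L4^{-J}$. By strong convexity,
$$\operatorname{sp}\big(f(\hat w)-\ell(\hat\lambda)\big)^2\le\frac{G^2\|v_T\|_2^2}{\mu^2}=\frac{2LK_T}\theta\le22L^24^{-J}.$$
This proves the second bound. By (3) and (5),
$$R(\hat\lambda)\le R_T+5L2^{-J}\le414L2^{-J}.$$
By (10) and (5),
$$P(\hat w)\le\mathcal L(\hat w,\hat\lambda)+R_T\le q(\hat\lambda)+\frac{K_T}\theta+R_T\le\inf P+420L2^{-J}.$$

**Step 5: The number of steps.** Take $\gamma=1/(2\beta)$ and $N=\lceil80\kappa\rceil$. Let $2^J$ be the least power of two that is at least $\max\{N,420L/\varepsilon\}$. Then all three quantities are at most $\varepsilon$. Moreover,
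$$JN=N\log_2(2^J/N)+N\log_2N\le2^J+N\log_2N.$$
Therefore $T\le12\cdot2^J+(2J+1)N=O(L/\varepsilon+\kappa\log2\kappa)$. □
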